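\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Multidimensional Tullock Contests with Two Players:\\ A Short Proof of the Fan--Kuang--Lu Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two players with linear, possibly unequal effort costs fight $n$ simultaneous Tullock battles and divide a fixed prize, each share being nondecreasing in the number of battles won. Fan, Kuang, and Lu (2026) show that equilibrium is unique and pure if the discriminatory power satisfies $r\le 1/\lceil n/2\rceil$ and the prize rule treats the players alike, or if $r\le 1/n$ and the rule may favor one of them. We give a short, self-contained proof. A single comparison with the binomial distribution disposes of all uneven deviations, and two factorizations show that payoff is strictly concave in a common effort level. We also include the proofs that both bounds are sharp and that, within the respective bounds, tie-margin rules and headstart rules maximize total effort.
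\end{abstract}

\section{Introduction}

When two rivals compete on several fronts for one reward, the value of winning on one front depends on what happens on the others. Two laboratories racing on several technologies for a single award, for example, must each decide how much to spend and how to spread the spending. An organizer who compares prize rules needs each rule to lead to a definite outcome. First-order conditions readily suggest one. The difficulty is to show that neither rival gains by changing many efforts at once, and that there is no other equilibrium, pure or mixed.

\citet[henceforth FKL]{FKL} resolve this difficulty for two players with linear costs who fight $n$ Tullock battles with discriminatory power $r$ and share a fixed prize monotonically according to the score. Whatever the costs, equilibrium is unique and pure under every identity-independent rule if $r\le1/\lceil n/2\rceil$, and under every identity-dependent rule if $r\le 1/n$. Neither bound can be raised. Within the respective bounds, total effort is maximized by majority with a tie margin and by majority with a headstart. We prove these results in full. They are Theorems 1--3 and Propositions 3--5 of FKL, and our contribution is a simpler proof of the equilibrium theorem on which the design results rest.

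The proof has two ingredients. First, against an opponent who spreads effort evenly, an uneven allocation reweights the binomial distribution of one's victories by a decreasing sequence, and so lowers the expected prize. Second, the marginal return to a common effort level is a sum of products of decreasing functions. The first-order candidate is therefore a strict equilibrium, and one accounting identity then excludes all other equilibria.

By comparison, FKL compute the effect of averaging two efforts, iterate this operation, prove convergence, and track zero efforts to locate a strict gain. They extend the comparison to inactive opponents and to mixed strategies in order to transfer equilibria between the contest and a restricted game. They then bound an elasticity, with different estimates for odd and even $n$, and go through the existence and uniqueness arguments again for identity-dependent rules. The proof below needs no pairwise averaging, limit, restricted game, elasticity estimate, or distinction by parity, and it treats the two classes of rules together.

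\medskip
\noindent\textbf{Related literature.}
The plan of separating the allocation of effort from its level comes from \citet{KP}, who study majority rule, and is also the plan of FKL. \citet{KL} analyze mixed equilibria under identity-independent rules for all $r\le1$. They too equalize efforts two battles at a time, with a separate step for zero efforts, and for the bound $1/\lceil n/2\rceil$ they restate FKL's proof in terms of effort ratios. From FKL we retain the idea of pairing reflected prize increments and of distinguishing winning probabilities below and above one half. Their elasticity bound implies the concavity that we obtain by factorization. The short arguments for sharpness and for prize design are theirs, lightly condensed.

Our other tools are known from other settings. Likelihood-ratio comparisons between a sum of independent Bernoulli variables and a binomial variable appear in \citet{BSC}. The one we need follows from Newton's inequalities and is combined here with Chebyshev's sum identity \citep[Sections 2.22 and 2.17]{HLP}; we verify directly the special cases that we use. The uniqueness step exploits the fact that the contest is strategically zero-sum in the sense of \citet{MV}, as do the interchangeability arguments of the three contest papers above. \citet[Proposition 4.1]{SW} show for a broad class of two-player contests that a strict equilibrium is even the only coarse correlated equilibrium.

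\section{Model}

Two risk-neutral players, $A$ and $B$, simultaneously choose effort vectors $\bm x_i=(x_{i(1)},\dots,x_{i(n)})\in\mathbb R_+^n$, where $n\ge1$. Player $i$ pays $c_i$ per unit of effort, with $0<c_A\le c_B$. He wins battle $j$ with probability
\[
\frac{x_{i(j)}^r}{x_{A(j)}^r+x_{B(j)}^r},
\]
where $r>0$, or with probability $1/2$ if both efforts in that battle are zero. Given the efforts, battles are independent. An effort vector is \emph{uniform} if its components are equal.

\paragraph{Prize allocation rules.}
A rule $(v^A,v^B)$ pays player $i$ the amount $v^i(k)$ for $k$ victories. We consider only \emph{feasible} rules, namely those satisfying the following assumption.

\begin{assumption}
Both schedules are nonnegative and nondecreasing on $\{0,\dots,n\}$, and the budget is balanced: $v^A(k)+v^B(n-k)=1$ for every $k$.
\end{assumption}

A rule is \emph{identity-independent} if $v^A=v^B$. The \emph{identity-dependent} class consists of all feasible rules. The increments $a_k^i=v^i(k)-v^i(k-1)\ge0$ satisfy
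\begin{equation}\label{eq:reflect}
a_k^A=a^B_{n+1-k},\qquad k=1,\dots,n,
\end{equation}
by budget balance. In particular, either both schedules are constant or neither is.

\paragraph{Payoffs.}
If $K_i$ denotes player $i$'s number of victories, his payoff is
\[
\pi_i(\bm x_A,\bm x_B)=\mathbb E[v^i(K_i)]-c_i\sum_{j=1}^n x_{i(j)}.
\]
Mixed strategies are arbitrary probability distributions on $\mathbb R_+^n$.

Throughout, $q=1-p$. A player who wins each battle with probability $p$ has expected prize $W_i(p)=\sum_{k=0}^n\binom nkp^kq^{n-k}v^i(k)$. Termwise differentiation gives $W_i'(p)=nV_i(p)$, where
\begin{equation}\label{eq:spread}
V_i(p)=\sum_{k=1}^na^i_k\,\theta_k(p),\qquad \theta_k(p)=\binom{n-1}{k-1}p^{k-1}q^{n-k}.
\end{equation}
Here $\theta_k(p)$ is the probability of exactly $k-1$ victories in $n-1$ battles, so $V_i(p)$ is the expected gain from winning a given battle rather than losing it. By \eqref{eq:reflect}, $V_A(p)=V_B(1-p)$.

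\section{Pure-strategy equilibrium}

We compare an arbitrary effort vector first with the uniform vector of equal cost, and then with the equilibrium candidate. The opponent's effort is pure, positive, and uniform in both comparisons.

\subsection{Reduction to uniform efforts}

\begin{lemma}[Uneven effort is wasteful]\label{lem:uniform}
Let $0<r\le1$, let the rule be nonconstant, and let player $i$'s opponent exert effort $z>0$ in every battle. Then a nonuniform vector $(x_1,\dots,x_n)\in\mathbb R_+^n$ with mean $\bar x$ gives player $i$ a strictly lower expected prize than $(\bar x,\dots,\bar x)$.
\end{lemma}

Departing from the uniform vector multiplies the probability of $k$ victories by a factor that decreases with $k$. Probability thus moves from good records to bad ones.

\begin{proof}
Put $y_j=(x_j/\bar x)^r$, and let $m_k$ be the average of $\prod_{j\in S}y_j$ over all sets $S$ of $k$ battles. We claim that
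\begin{equation}\label{eq:means}
1=m_0\ge m_1\ge\dots\ge m_n\qquad\text{and}\qquad m_n<1.
\end{equation}
Concavity of $t\mapsto t^r$ gives $m_1\le1$, and the strict inequality of arithmetic and geometric means gives $m_n<1$. For $1\le k<n$, list the $y_j$ in uniformly random order as $Y_1,\dots,Y_n$. Then $m_k=\mathbb E[Y_1\cdots Y_k]$ and $Y_1+\dots+Y_n=nm_1$, so by symmetry
\[
nm_1m_k=(n-k)m_{k+1}+k\,\mathbb E\!\left[\frac{Y_1^2+Y_{k+1}^2}{2}\,Y_2\cdots Y_k\right]\ge nm_{k+1}.
\]
The inequality uses $Y_1^2+Y_{k+1}^2\ge2Y_1Y_{k+1}$. As $m_1\le1$, this proves \eqref{eq:means}.

Let $p=\bar x^r/(\bar x^r+z^r)$. The uniform vector yields $k$ victories with probability $b_k=\binom nkp^kq^{n-k}>0$. The given vector wins battle $j$ with probability $py_j/(q+py_j)$, so it yields $k$ victories with probability $b_km_k/Z$, where $Z=\prod_j(q+py_j)=\sum_kb_km_k$. The difference in expected prizes is therefore
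\[
\sum_kb_kv^i(k)-\frac1Z\sum_kb_km_kv^i(k)
=\frac1Z\sum_{k<l}b_kb_l\,(m_k-m_l)\big(v^i(l)-v^i(k)\big).
\]
By \eqref{eq:means}, every term on the right is nonnegative, and the term with $(k,l)=(0,n)$ is positive.
\end{proof}

\subsection{Concavity and existence}

The two bounds on discriminatory power enter through the following condition:
\begin{equation}\label{eq:C}
0<r\le\frac1n,\qquad\text{or}\qquad v^A=v^B\ \text{ and }\ 0<r\le\frac1{\lceil n/2\rceil}.\tag{C}
\end{equation}
Either alternative implies $r\le1$.

\begin{lemma}[Diminishing returns]\label{lem:concave}
Let \eqref{eq:C} hold, let the rule be nonconstant, and let player $i$'s opponent exert effort $z>0$ in every battle. Then player $i$'s expected prize from the vector $(x,\dots,x)$ is strictly concave in $x\in[0,\infty)$.
\end{lemma}

Each prize increment contributes one term to the marginal return. Under the first alternative in \eqref{eq:C}, every term decreases with effort. Under the second, a term may increase, but its sum with the reflected term decreases.

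\begin{proof}
Let $s=1/r$ and $p=x^r/(x^r+z^r)$. For $x>0$ we have $dp/dx=rpq/x$ and $z/x=(q/p)^s$. Hence \eqref{eq:spread} gives
\begin{equation}\label{eq:marginal}
\frac{d}{dx}W_i(p)=\frac{nrpq\,V_i(p)}{x}=\frac{nr}{z}\sum_{k=1}^na_k^i\binom{n-1}{k-1}f_k(p),
\qquad f_k(p)=\Big(\frac qp\Big)^{s}p^kq^{n+1-k}.
\end{equation}
Since $p$ is continuous and strictly increasing in $x\ge0$, it suffices to show that the sum strictly decreases in $p\in(0,1)$. Its coefficients are nonnegative and not all zero.

If $s\ge n$, each $f_k(p)=(q/p)^{s-k}q^{n+1}$ is strictly decreasing, and we are done.

If $v^A=v^B$ and $s\ge\lceil n/2\rceil$, then $f_k$ and $f_{n+1-k}$ have the same coefficient by \eqref{eq:reflect}. It is thus enough to consider their sum for $1\le k\le\lceil n/2\rceil$. Put $d=n+1-2k\in\{0,\dots,n-1\}$, and note that $s\ge k$ and $s\ge d/2$. The sum equals $(q/p)^s(pq)^k(p^d+q^d)$, which factors in two ways:
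\begin{align*}
f_k(p)+f_{n+1-k}(p)
&=(q/p)^{s-k}\cdot q^{2k}\cdot\big(p^d+q^d\big)\\
&=(q/p)^{s-d/2}\cdot(pq)^{(n+1)/2}\cdot\big(1+(q/p)^d\big).
\end{align*}
The three factors in the first line are nonincreasing on $(0,1/2]$, the last because it is convex and symmetric about $1/2$. The three factors in the second line are nonincreasing on $[1/2,1)$. All factors are positive, and each middle factor decreases strictly on its interval. Hence $f_k+f_{n+1-k}$ strictly decreases on $(0,1)$.
\end{proof}

Define the candidate by
\begin{equation}\label{eq:candidate}
\bar p_A=\frac{c_B^r}{c_A^r+c_B^r}=1-\bar p_B,\qquad
\mathcal V=V_A(\bar p_A)=V_B(\bar p_B),\qquad
x_i^*=\frac{r\bar p_A\bar p_B\mathcal V}{c_i},
\end{equation}
and let $\bm x_i^*=(x_i^*,\dots,x_i^*)$.

\begin{theorem}[Existence]\label{thm:existence}
For every feasible rule satisfying \eqref{eq:C} and every pair of costs, $(\bm x_A^*,\bm x_B^*)$ is a strict equilibrium: each vector is the only best response in $\mathbb R_+^n$ to the other.
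\end{theorem}

\begin{proof}
Under a constant rule, $x_i^*=0$ and zero effort is strictly dominant. Otherwise $\mathcal V>0$ and $x_A^*/x_B^*=c_B/c_A$, so at the candidate player $i$ wins each battle with probability $\bar p_i$. By \eqref{eq:marginal}, the marginal return to his common effort level is $nr\bar p_A\bar p_B\mathcal V/x_i^*=nc_i$, which is its marginal cost. By Lemma~\ref{lem:concave}, $\bm x_i^*$ is strictly better than every other uniform vector. By Lemma~\ref{lem:uniform}, every nonuniform vector is strictly worse than the uniform vector of equal cost.
\end{proof}

\subsection{Sharpness and uniqueness}

\emph{Majority rule} gives the prize to the player with more victories and divides it equally at a tied score.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $n$ and $r$. In each of the following cases, there is no pure-strategy equilibrium once $c_B/c_A$ is large enough:

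(i) $r>1/\lceil n/2\rceil$, and the prize is allocated by majority rule;

(ii) $r>1/n$, and the prize goes to $B$ if he wins every battle and to $A$ otherwise.
\end{proposition}

If $B$ needs $\ell$ victories to earn anything and rarely wins a battle, the first-order conditions make him spend about $r\ell$ times his expected prize. When $r\ell>1$, he does better by staying out. Appendix~\ref{app:sharp} gives FKL's argument, for both cases at once.

\begin{proposition}[Uniqueness]\label{prop:unique}
For every feasible rule satisfying \eqref{eq:C} and every pair of costs, $(\bm x_A^*,\bm x_B^*)$ is the only Nash equilibrium, pure or mixed.
\end{proposition}

\begin{proof}
By budget balance, $\pi_A+\pi_B=1-c_A\sum_jx_{A(j)}-c_B\sum_jx_{B(j)}$ is additively separable in $\bm x_A$ and $\bm x_B$. Every effort profile therefore satisfies
\begin{align*}
&\big[\pi_A(\bm x_A^*,\bm x_B)-\pi_A(\bm x_A,\bm x_B)\big]
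+\big[\pi_B(\bm x_A,\bm x_B^*)-\pi_B(\bm x_A,\bm x_B)\big]\\
&\qquad=\big[\pi_A(\bm x_A^*,\bm x_B^*)-\pi_A(\bm x_A,\bm x_B^*)\big]
+\big[\pi_B(\bm x_A^*,\bm x_B^*)-\pi_B(\bm x_A^*,\bm x_B)\big].
\end{align*}
By Theorem~\ref{thm:existence}, the right side is zero at the candidate and positive everywhere else. Now draw $(\bm x_A,\bm x_B)$ from any equilibrium. Expected costs are finite, since prizes are at most one and zero effort earns at least zero. Each bracket on the left is the gain from a unilateral deviation, so its expectation is at most zero. Hence $(\bm x_A,\bm x_B)$ equals the candidate almost surely.
\end{proof}

\section{Optimal prize design}

A rule is \emph{optimal} in a class if it maximizes total equilibrium effort over that class. Under \eqref{eq:C}, Proposition~\ref{prop:unique} shows that total effort is
\[
n(x_A^*+x_B^*)=nr\bar p_A\bar p_B\big(c_A^{-1}+c_B^{-1}\big)\mathcal V .
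\]
Only $\mathcal V$ depends on the rule. Writing $a_k=a_k^A$ and $\theta_k=\theta_k(\bar p_A)$, the organizer thus maximizes $\mathcal V=\sum_ka_k\theta_k$.

The increments are nonnegative and $0\le v^A\le1$, so for any positive weights $w_1,\dots,w_n$,
\begin{equation}\label{eq:linear}
\sum_{k=1}^na_kw_k\le\max_kw_k.
\end{equation}
Equality holds if and only if the increments sum to one and vanish wherever $w_k$ is not maximal. In that case $v^A(0)=0$, and therefore
\begin{equation}\label{eq:steps}
v^A(t)=\sum_{k=1}^na_k\mathbf 1\{t\ge k\}.
\end{equation}

\subsection{Identity-independent prize design}

\begin{definition}
The \textbf{tie-margin rule} with threshold $T\in\{\lfloor n/2\rfloor+1,\dots,n\}$ pays either player $\frac12\mathbf 1\{t\ge T\}+\frac12\mathbf 1\{t\ge n+1-T\}$ for $t$ victories.
\end{definition}

A player who reaches $T$ victories takes everything, and the players share equally if neither does.

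\begin{theorem}\label{thm:tie}
Let $0<r\le1/\lceil n/2\rceil$. A rule is optimal among identity-independent rules if and only if it is a convex combination of tie-margin rules whose thresholds maximize $\theta_T+\theta_{n+1-T}$.
\end{theorem}

\begin{proof}
In this class $a_k=a_{n+1-k}$, so $\mathcal V=\sum_ka_kw_k$ with $w_k=(\theta_k+\theta_{n+1-k})/2$. The stated convex combinations attain equality in \eqref{eq:linear} and are therefore optimal. Any other optimal rule must also attain equality, and by the symmetry of its increments \eqref{eq:steps} becomes
\[
v^A(t)=\sum_{k=1}^na_k\Big(\tfrac12\mathbf 1\{t\ge k\}+\tfrac12\mathbf 1\{t\ge n+1-k\}\Big).
\]
This is a convex combination of tie-margin rules with thresholds $T=\max\{k,n+1-k\}$, and $w_T=w_k$ is maximal whenever $a_k>0$.
\end{proof}

\subsection{Identity-dependent prize design}

\begin{definition}
The \textbf{headstart rule} with threshold $T\in\{1,\dots,n\}$ has $v^A(t)=\mathbf 1\{t\ge T\}$ and gives the remainder of the prize to $B$.
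\end{definition}

This is majority rule after $2T-n-1$ victories have been added to $B$'s score.

\begin{theorem}\label{thm:head}
Let $0<r\le1/n$. A rule is optimal among all feasible rules if and only if it is a convex combination of headstart rules whose thresholds maximize $\theta_T$.
\end{theorem}

\begin{proof}
Take $w_k=\theta_k$. The stated convex combinations attain equality in \eqref{eq:linear}. By \eqref{eq:steps} and budget balance, every rule attaining equality is one of them.
\end{proof}

For $T<n$, the ratio $\theta_{T+1}/\theta_T=(n-T)\bar p_A/(T\bar p_B)$ is at least one exactly when $T\le n\bar p_A$. For $r\le1/n$, the threshold $\lfloor n\bar p_A\rfloor+1$ is therefore optimal. Since $\bar p_A\ge1/2$, it gives the weaker player a nonnegative headstart.

\section{Concluding remarks}

The proof assigns one role to each assumption. Monotone prizes and $r\le1$ make uneven effort wasteful against a uniform, active opponent. Condition \eqref{eq:C} makes the return to a common effort level diminish. Budget balance gives the players the same stake in each battle and makes a strict equilibrium the only one. When \eqref{eq:C} fails, the return to a common effort level can increase and a pure equilibrium need not exist. Our argument does not cover that region; \citet{KL} study its equilibria for identity-independent rules and $r\le1$.

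\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\ell$ be the smallest $k$ with $v^B(k)>0$. Thus $\ell=\lceil n/2\rceil$ in case (i) and $\ell=n$ in case (ii), and $r\ell>1$ in both.

Suppose that a pure equilibrium exists. No battle has exactly one active player, since he could halve his effort there and still win it. Hence $A$ wins each battle $j$ with some probability $p_j\in(0,1)$. Let $D_j$ be $A$'s expected gain from winning battle $j$ rather than losing it. By budget balance, $B$'s gain from winning that battle is also $D_j$. Every score in the other battles has positive probability and the rule is nonconstant, so $D_j>0$. If both players were inactive in battle $j$, an arbitrarily small effort would gain $D_j/2$. All efforts are therefore positive, and the first-order conditions read
\[
c_Ax_{A(j)}=rp_j(1-p_j)D_j=c_Bx_{B(j)}.
\]
They force $p_j=\bar p_A$ for every $j$, and hence $D_j=\mathcal V$. The equilibrium is thus the candidate \eqref{eq:candidate}.

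Write $p=\bar p_B$, which tends to zero as $c_B/c_A\to\infty$. Player $B$ spends $nrpq\mathcal V=rpq\,W_B'(p)$, and the lowest-order term of the polynomial $W_B$ is $\binom n\ell v^B(\ell)p^\ell$. His payoff is therefore
\[
W_B(p)-rpq\,W_B'(p)=\binom n\ell v^B(\ell)\,p^\ell\,\big[1-r\ell+O(p)\big].
\]
For small $p$ this is negative, whereas zero effort earns at least zero. This contradicts equilibrium. \qed

\begin{thebibliography}{9}

\bibitem[Boland, Singh, and Cukic(2002)]{BSC}
Boland, P.~J., H.~Singh, and B.~Cukic (2002): ``Stochastic Orders in Partition and Random Testing of Software,'' \emph{Journal of Applied Probability}, 39, 555--565.

\bibitem[Fan, Kuang, and Lu(2026)]{FKL}
Fan, S., Z.~Kuang, and J.~Lu (2026): ``Generalized Multidimensional Contests with Asymmetric Players: Equilibrium and Optimal Prize Design,'' arXiv:2602.21564, version of October 2026.

\bibitem[Hardy, Littlewood, and P\'olya(1952)]{HLP}
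Hardy, G.~H., J.~E. Littlewood, and G.~P\'olya (1952): \emph{Inequalities}, 2nd ed., Cambridge University Press.

\bibitem[Klumpp and Polborn(2006)]{KP}
Klumpp, T., and M.~K. Polborn (2006): ``Primaries and the New Hampshire Effect,'' \emph{Journal of Public Economics}, 90, 1073--1114.

\bibitem[Kuang and Lu(2026)]{KL}
Kuang, Z., and J.~Lu (2026): ``Equilibrium Architecture in Multi-Battle Contests with Count-Dependent Prizes,'' arXiv:2609.02031, version of December 2026.

\bibitem[Moulin and Vial(1978)]{MV}
Moulin, H., and J.-P. Vial (1978): ``Strategically Zero-Sum Games: The Class of Games Whose Completely Mixed Equilibria Cannot Be Improved Upon,'' \emph{International Journal of Game Theory}, 7, 201--221.

\bibitem[Sandomirskiy and Wincelberg(2026)]{SW}
Sandomirskiy, F., and B.~Wincelberg (2026): ``Delegation in Strategic Environments and Equilibrium Uniqueness,'' arXiv:2602.21470.

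\end{thebibliography}

\end{document}
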